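\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{On the Cholesky factor of the solution of a Lyapunov equation
in companion form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Lyapunov equation $XA+A\tp X=-Q$, where $A$ is a real
Hurwitz companion matrix and $Q$ is real, symmetric and positive
semidefinite. Ferrante proved that $X$ is entrywise nonnegative when $A$
has real eigenvalues, and Wang, Colaneri and Chen removed the restriction
on the eigenvalues. We give a short proof of the general statement. For
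positive definite $Q$, write $X=UU\tp$ with $U$ upper triangular with
positive diagonal. A single orthogonality relation shows that each column
of $U$ lists the coefficients of a Hurwitz polynomial, so that $U$, and
hence $X$, has no negative entries. The semidefinite case follows by a
limit. The same argument shows that $X$ is completely positive.
\end{abstract}

\section{Introduction}

Consider a real polynomial
\[
a(s)=s^n+a_{n-1}s^{n-1}+\dots+a_1s+a_0
\]
that is Hurwitz, meaning that all its zeros have negative real part, and
its companion matrix
\begin{equation}\label{comp}
A:=\begin{bmatrix}
0&1&&\\
\vdots&&\ddots&\\
0&&&1\\
-a_0&-a_1&\cdots&-a_{n-1}
\end{bmatrix}\in\R^{n\times n}.
\end{equation}
For every symmetric $Q\in\R^{n\times n}$, the Lyapunov equation
\begin{equation}\label{lyap}
XA+A\tp X=-Q
\end{equation}
has exactly one solution, namely
\begin{equation}\label{int}
X=\int_0^\infty e^{A\tp t}Qe^{At}\,dt .
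\end{equation}
This formula shows that $X$ is symmetric and linear in $Q$, that
$Q\succeq0$ gives $X\succeq0$, and that $Q\succ0$ gives $X\succ0$. It
does not reveal the signs of the off-diagonal entries. L.~Fortuna,
motivated by the implementation of optimal regulators, conjectured that
none of them is negative when $Q\succeq0$; see \cite{F-lyap}.

Ferrante \cite[Theorem 1]{F-lyap} proved the conjecture for matrices $A$
with real eigenvalues. He expresses each entry of $X$ as a quadratic form
in eigenvector coordinates, and invokes the positive semidefiniteness of
a family of Cauchy-like matrices, which takes a separate paper to
establish \cite{F-cauchy}.

Wang, Colaneri and Chen \cite{WCC} then proved the whole conjecture.
Theirs is the simplest earlier proof known to us. Starting from a
Cauchy--Binet identity and a generating polynomial in two variables, they
show by induction on the dimension that $T_pT_q\tp+T_qT_p\tp\succeq0$
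for the coefficients $T_p$ of $\operatorname{adj}(I+tC)$, whenever $C$ is
real and $C+C\tp\succeq0$. They carry this inequality over to
(\ref{lyap}) by means of Horner polynomials, the square root of a
controllability Gramian, and an adjoint Lyapunov equation for each entry
of $X$.

Our aim is a direct proof of the same result, which contains Ferrante's
theorem as the case of real eigenvalues.

\begin{theorem}\label{main}
Let $A$ be the companion matrix (\ref{comp}) of a real Hurwitz polynomial,
and let $Q=Q\tp\succeq0$ be real. Then every entry of the solution $X$ of
(\ref{lyap}) is nonnegative.
\end{theorem}

The proof reads the columns of a Cholesky factor of $X$ as polynomials
and uses (\ref{lyap}) to locate their zeros. It needs no determinant
identity, induction or diagonalization, and it uses no result from
\cite{F-lyap,F-cauchy,WCC}. It also gives a stronger conclusion, not
stated in those papers: $X$ is completely positive
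(Theorem~\ref{cp}).

\begin{remark}
The device that locates the zeros is classical. One divides an orthogonal
polynomial by a linear factor and uses orthogonality to the quotient. This
is the usual proof of Fej\'er's theorem that the zeros of orthogonal
polynomials lie in the convex hull of the support of the measure
\cite{Fejer}; see \cite[Appendix B]{Simon} for an operator version. We
apply it to the inner product with Gram matrix $X^{-1}$. As in
\cite{WCC}, the signs come in the end from the coefficients of real
polynomials with zeros in a half-plane. In particular, the recursion
\cite[eq.~(8)]{WCC} splits off one product of two such polynomials at each
step, and is a counterpart of the factorization used here.
\end{remark}

\section{Problem simplification}\label{simpl}

It suffices to prove Theorem~\ref{main} for $Q\succ0$. Indeed, let
$Q\succeq0$, and let $Y$ be the solution of (\ref{lyap}) with $I$ in
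place of $Q$. For $\varepsilon>0$, the solution corresponding to
$Q+\varepsilon I\succ0$ is $X+\varepsilon Y$. If this matrix is entrywise
nonnegative for every $\varepsilon>0$, then so is its limit $X$.

\section{Preliminaries}

We identify a vector $p\in\C^n$ with the polynomial
\[
p(s)=p_1+p_2s+\dots+p_ns^{n-1}.
\]
We write $p^*$ for the conjugate transpose of $p$, and $e_j$ for the
$j$-th standard basis vector. The companion form enters only through the
first of the following two standard facts.

\begin{lemma}\label{shift}
If $p_n=0$, then $A\tp p$ is the vector of the polynomial $s\,p(s)$.
\end{lemma}
\begin{proof}
By (\ref{comp}), $A\tp e_j=e_{j+1}$ for $j<n$.
\end{proof}

\begin{lemma}\label{signs}
A real Hurwitz polynomial with positive leading coefficient has only
positive coefficients.
\end{lemma}
\begin{proof}
It is a positive constant times a product, possibly empty, of factors
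$s+\alpha$ and $s^2+\beta s+\gamma$ with $\alpha,\beta,\gamma>0$.
\end{proof}

We also recall that every real symmetric $X\succ0$ can be written as
$X=UU\tp$, with $U$ real and \emph{upper} triangular with positive
diagonal. This is the Cholesky factorization with the indices taken in
reverse order.

\section{Proof of the main result}\label{proof}

By Section~\ref{simpl} we may take $Q\succ0$. Then $X\succ0$, and we write
$X=UU\tp$ as above. We show that $U$ has no negative entries, which
implies the same for $X$.

Fix $j$ and consider the column $u:=Ue_j$. It is a real polynomial of
degree $j-1$ with positive leading coefficient. By Lemma~\ref{signs}, it
is enough to show that each of its zeros $z\in\C$ has negative real part.
(For $j=1$ there are no zeros.)

Write $u(s)=(s-z)\,r(s)$. Then $r\ne0$ and $r_j=\dots=r_n=0$, so
Lemma~\ref{shift} gives $u=A\tp r-zr$. Put $w:=X^{-1}r\neq0$. Since
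$U^{-1}$ is upper triangular, the $j$-th entry of $U^{-1}r$ vanishes.
Hence
\[
w^*u=r^*(UU\tp)^{-1}Ue_j=(U^{-1}r)^*e_j=0 .
\]
As $u=A\tp Xw-zXw$, this says that $z\,w^*Xw=w^*A\tp Xw$. Adding the
complex conjugate of this equality and using (\ref{lyap}), we obtain
\[
2\,(\re z)\;w^*Xw=w^*(A\tp X+XA)\,w=-w^*Qw<0 .
\]
Since $w^*Xw>0$, it follows that $\re z<0$. Theorem~\ref{main} is
proved. \qed

\section{Completely positive solutions}

The proof gives more information than the signs of the entries of $X$.

\begin{definition}
A real matrix is \emph{completely positive} if it equals $BB\tp$ for some
entrywise nonnegative matrix $B$.
\end{definition}

Such a matrix is positive semidefinite and entrywise nonnegative. The
converse fails in every order $n\ge5$; see \cite{BSM}.

\begin{theorem}\label{cp}
Under the assumptions of Theorem~\ref{main}, $X=UU\tp$ for an upper
triangular, entrywise nonnegative $U\in\R^{n\times n}$. In particular, $X$
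is completely positive. If $Q\succ0$, then $U_{ij}>0$ for all $i\le j$,
and every entry of $X$ is positive.
\end{theorem}
\begin{proof}
Let $Q\succ0$. Section~\ref{proof} shows that the $j$-th column of $U$ is
a Hurwitz polynomial of degree $j-1$ with positive leading coefficient.
Lemma~\ref{signs} gives $U_{ij}>0$ for $i\le j$, and therefore
$X_{kl}\ge U_{kn}U_{ln}>0$ for all $k,l$.

For $Q\succeq0$, take $Y$ as in Section~\ref{simpl} and factor
$X+\varepsilon Y=U_\varepsilon U_\varepsilon\tp$ in this way. The squares
of the entries of $U_\varepsilon$ sum to $\tr(X+\varepsilon Y)$, which is
bounded for $0<\varepsilon\le1$. So $U_\varepsilon$ converges along some
sequence $\varepsilon\to0$, and the limit is the required $U$.
\end{proof}

\begin{remark}
The positivity of the entries of $X$ for $Q\succ0$ was obtained earlier
in \cite[Corollary 2.2]{WCC}.
\end{remark}

\section{Conclusion}

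For a real Hurwitz companion matrix $A$ and a real symmetric $Q\succeq0$,
the solution of (\ref{lyap}) is entrywise nonnegative because it has a
nonnegative triangular factor. When $Q\succ0$, the columns of this factor
are the orthonormal polynomials of the inner product defined by $X^{-1}$,
and the Lyapunov equation places their zeros in the open left half-plane.
The argument treats real, nonreal and repeated eigenvalues of $A$ alike,
and so proves the theorems of Ferrante and of Wang, Colaneri and Chen
together.

\begin{thebibliography}{9}

\bibitem{F-lyap}
A.~Ferrante, ``On the Lyapunov equation with the state matrix in companion
form,'' arXiv:2606.16492, 2026.

\bibitem{F-cauchy}
A.~Ferrante, ``On the positivity of a class of Cauchy-like matrices,''
arXiv:2606.11100, 2026.

\bibitem{WCC}
M.~Wang, P.~Colaneri, and J.~Chen, ``Elementwise positivity of the
solution to Lyapunov equation for Hurwitz companion matrices,''
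arXiv:2609.11651, 2026.

\bibitem{Fejer}
L.~Fej\'er, ``\"Uber die Lage der Nullstellen von Polynomen, die aus
Minimumforderungen gewisser Art entspringen,'' \emph{Math. Ann.}, vol.~85,
pp.~41--48, 1922.

\bibitem{Simon}
B.~Simon, ``Zeros of OPUC and long time asymptotics of Schur and related
flows,'' arXiv:math/0610987, 2006.

\bibitem{BSM}
A.~Berman and N.~Shaked-Monderer, \emph{Completely Positive Matrices}.
World Scientific, 2003.

\end{thebibliography}

\end{document}
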